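# Minimax Robust Behavior Cloning With and Without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior Cloning (BC) learns a policy from demonstrations, without access to the reward. If an adversary can move each observation by $\epsilon$ during deployment, a global Lipschitz constraint limits the damage, but it also keeps the policy from fitting a discontinuous expert. We determine how much return must be lost relative to an arbitrary expert. Consider Lipschitz environments with horizon $H$, $A$ actions and $Q$-function Lipschitz constant $\Lambda$. The minimax loss is, up to absolute constants,

$$\min\{H,\ H^{5/4}\sqrt{\Lambda\epsilon\log A}\}.$$

Cross-entropy BC with globally Lipschitz logits attains this rate in every dimension, however large its interpolation error is. We then show that an imitator that remembers past episodes can lower the loss to order $H\Lambda\epsilon$ without ever observing a reward. On $[0,1]^d$ with $d\ge2$ and known dynamics, the optimal loss per episode over $K$ episodes is of order $\epsilon+\sqrt{\epsilon K^{-1/d}}$, up to a logarithmic factor.

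## 1 Introduction

Behavior Cloning (BC) fits a policy to the state-action pairs of an expert. Its usual guarantee is that the imitator earns almost as much as the expert, whatever the reward is and whether or not the expert is optimal (Ross and Bagnell 2010; Foster, Block, and Misra 2024). This guarantee assumes that the deployed policy sees the true state. Sensor errors and deliberate attacks break that assumption.

The State Adversarial Markov Decision Process (SA-MDP) of Zhang et al. (2020) models such errors. In this model, Wu et al. (2025) train BC policies under a global Lipschitz constraint and certify that an attack lowers the return of the trained policy only slightly. Their guarantee relative to the *expert* has a second term, the interpolation error caused by the constraint, and they ask how to regularize without introducing it. For a discontinuous expert, that error can be of constant order at any prescribed Lipschitz constant. It is therefore unclear whether every expert can be cloned robustly, and whether a Lipschitz constraint is the right way to do it.

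Earlier work answers parts of this question. When the reward is known, Bukharin et al. (2023) show that a Lipschitz environment has a smooth near-optimal policy. Maran, Metelli, and Restelli (2023) and Block et al. (2023) stabilize imitation by injecting noise, with bounds that depend on how well the demonstrations, or a smoothed version of them, are fitted. Moment matching replaces this fit by an adversarial objective over $Q$-functions (Swamy et al. 2021; Moulin, Neu, and Viano 2025), without observation attacks. Kaplowitz et al. (2026) give an SA-MDP with a known reward in which history-dependent policies beat Markov ones. To our knowledge, the optimal loss of reward-free imitation under observation attacks has not been determined for arbitrary experts, with or without memory.

**Technical Contributions** We first show that cross-entropy BC with Lipschitz logits competes with every expert, with no interpolation error in the bound (Theorem 1). We then prove a lower bound for all imitators that matches it in every parameter (Theorem 2). Next, we show that memory across episodes replaces $\sqrt\epsilon$ by $\epsilon$, the rate attainable with a known reward (Theorem 3). Finally, we determine how quickly this improvement sets in (Theorem 4).

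## 2 Preliminaries

**Notation** We write $\mathrm D_{TV}$ and $\mathrm D_{KL}$ for total variation and relative entropy. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line.

**Markov Decision Process** The state space $(\mathcal S,d_{\mathcal S})$ is a compact metric space, and the action set $\mathcal A$ has $A\ge2$ elements. Since we study repeated deployment, we use episodes of length $H$. An episode starts at $s_1\sim\nu_1$, moves by $s_{h+1}\sim P_h(\cdot|s_h,a_h)$, and pays $r_h(s_h,a_h)\in[0,1]$. A Markov policy $\pi$ has expected return $J(\pi)$ and value functions $V^\pi_h$ and $Q^\pi_h$.

**Definition 1 (Lipschitz MDP).** Fix $L_r,L_P>0$. Throughout, all rewards and transitions satisfy

$$|r_h(s,a)-r_h(s',a)|\le L_r\,d_{\mathcal S}(s,s'),\qquad \mathrm D_{TV}\big(P_h(\cdot|s,a),P_h(\cdot|s',a)\big)\le L_P\,d_{\mathcal S}(s,s').$$

We set $\Lambda=L_r+(H-1)L_P$.

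**SA-MDP** At each step, an adversary $\mu$ shows the imitator an observation $\hat s_h\in\mathcal S$ with $d_{\mathcal S}(\hat s_h,s_h)\le\epsilon$. The adversary may know the reward, the imitator's strategy and the entire past, but not random choices that have yet to be made. Our lower bounds use only fixed maps $\hat s=\mu(s)$, which are the adversaries of Wu et al. (2025).

**Behavior Cloning** The expert $\pi_E$ is any measurable Markov policy. It need not be continuous or optimal. We write $\rho_h$ for the law of $(s_h,a_h)$ under $\pi_E$, without attack. An *imitator* is any randomized rule that chooses actions from its current and past observations and its past actions. It never observes rewards.

**Lipschitz Policy** Logits $f:\mathcal S\times\mathcal A\to\mathbb R$ define the policy $\pi_f(a|s)\propto e^{f(s,a)}$. Let $\mathcal F_L$ be the set of logits for which every $f(\cdot,a)$ is $L$-Lipschitz. At each step $h$, *Lipschitz BC* solves

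$$\min_{f\in\mathcal F_L}\ \mathcal L_h(f),\qquad \mathcal L_h(f)=\mathbb E_{\rho_h}[-\log\pi_f(a|s)].\tag{1}$$

Actions that the expert never takes at step $h$ are removed first, so that a minimizer exists.

## 3 Robust Behavior Cloning of an Arbitrary Expert

### 3.1 Certified Regret from the Lipschitz Constant

A policy that ignores its observations is perfectly robust, so we measure the attacked imitator against the unattacked expert. All proofs are in Appendix A.

**Definition 2.** The *robust regret* over $K$ episodes is

$$\mathrm{Reg}_K=J(\pi_E)-\frac1K\sum_{k=1}^K\mathbb E[\text{return of the attacked imitator in episode }k].$$

For an instance $\mathcal I=(\mathcal S,\nu_1,P,\pi_E)$, the minimax regret is

$$\mathcal R_K(\mathcal I)=\inf_{\text{imitator}}\ \sup_{r,\mu}\ \mathrm{Reg}_K .$$

The imitator in this infimum may depend on all of $\mathcal I$. Hence $\mathcal R_K=0$ when $\epsilon=0$, and $\mathcal R_K$ measures the cost of the attack alone. Our first upper bound uses only the state-action laws $\rho_h$.

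**Theorem 1 (Regret of Lipschitz BC).** Suppose that, for every $h$, the logits $\hat f_h\in\mathcal F_L$ solve (1) to within $\eta\ge0$. Then for every expert, reward, adversary and $K$, the resulting policy satisfies

$$\mathrm{Reg}_K\le\frac{H\Lambda\log A}{L}+\frac{H^{3/2}L\epsilon}{2}+H^2\sqrt{\eta/2}.$$

For $\eta=0$ and $L^2=2\Lambda\log A/(\epsilon\sqrt H)$, the right side is $H^{5/4}\sqrt{2\Lambda\epsilon\log A}$.

**Remark 1.** The quantity $\eta$ is the excess loss over the best Lipschitz logits, which may themselves fit the expert badly. It accounts for finite data, optimization and the network architecture. The architecture matters: $\ell_\infty$-normalized GroupSort networks are dense in the Lipschitz ball (Anil, Lucas, and Grosse 2019), while $\ell_\infty$-normalized ReLU networks are not (Huster, Chiang, and Chadha 2018).

**Remark 2.** Both randomization and the choice of loss matter. Take $H=1$ and two states at distance $\delta\le\epsilon$, with probabilities $2/3$ and $1/3$. The expert plays action 1 in the first state and action 2 in the second.

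- Every deterministic policy has worst-case regret at least $1/3$. The adversary always reports the first state, and the reward pays only for an expert action that the policy then never plays.
- Minimizing the expected TV distance to the expert, over policies that are $L$-Lipschitz in TV, gives action 2 total probability $L\delta/3$ when $L\delta\le1$. If only action 2 pays, the regret is $(1-L\delta)/3$ even without an attack.

Thus, among the objectives considered by Wu et al. (2025), the guarantee is specific to the cross-entropy objective of their CartPole experiment.

**Remark 3.** If the MDP is also Lipschitz in a continuous action, with the same constants, round the demonstrated actions to a $\delta$-net of size $A$. This adds $H\Lambda\delta$ to the bound. The theorem also holds for discounted MDPs and a single stationary policy, with $H=1/(1-\gamma)$.

The next result shows that no other method has a better worst case.

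**Theorem 2 (Optimality of Lipschitz BC).** There is an absolute constant $c>0$ such that, for all $H,A,L_r,L_P,\epsilon$ and $K$, some instance with a deterministic expert has

$$\mathcal R_K(\mathcal I)\ge c\min\{H,\ H^{5/4}\sqrt{\Lambda\epsilon\log A}\}.$$

Together with Theorem 1, this determines $\sup_{\mathcal I}\mathcal R_K(\mathcal I)$ up to an absolute constant.

**Remark 4.** The competing imitators need not be Lipschitz, and they know the dynamics and the expert exactly. Their difficulty is that fine features of the state may matter for the reward, while following those features lets the adversary steer the action. A related $\log A$ trade-off for soft-max functions appears in Epasto et al. (2020). The bound needs experts that may be suboptimal. An expert that is optimal in every state loses at most $2H\Lambda\epsilon$ when it is attacked, by Lemma 1 in the appendix.

### 3.2 Behavior Cloning with Memory

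An imitator that forgets previous episodes cannot beat $\mathcal R_1(\mathcal I)$, however long it is deployed. To defeat imitators that remember, Theorem 2 uses a state space that grows with $K$. On a fixed state space the answer changes.

Let $N(\delta)$ be the smallest size of a $\delta$-net, in the supremum norm, of the set of admissible rewards. It is finite by the Arzelà–Ascoli theorem.

**Theorem 3 (Linear Regret with Memory).** For every $K$ and $\delta>0$, there is an imitator that knows the instance only through $\mathcal S$ and the laws of the demonstrated transitions $(s_h,a_h,s_{h+1})$, and that satisfies

$$\mathrm{Reg}_K\le4H\Lambda\epsilon+2H\delta+H\sqrt{2\log N(\delta)/K}$$

for every reward and adversary. Consequently, $\limsup_K\mathcal R_K(\mathcal I)\le4H\Lambda\epsilon$ for every instance.

Conversely, on some instance every imitator has regret at least $c\min\{H,H\Lambda\epsilon\}$ for all $K$, even if it knows the reward. Here $c$ is absolute.

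**Remark 5.** Let $L_r=L_P=1$, and suppose that we accept a regret of $\alpha H$ for a small $\alpha$. In the worst case, the tolerable attack radius is of order $\alpha^2/(H^{3/2}\log A)$ without memory across episodes. With memory, it is of order $\alpha/H$ in the long run.

The last two terms in Theorem 3 do not vanish with $\epsilon$, and they do not give the correct transition between the two rates. The following theorem does.

**Theorem 4 (Rate of the Transition).** Let $\mathcal S=[0,1]^d$ with the $\ell_\infty$ metric, where $d\ge2$. For all $K\ge1$ and $0<\epsilon\le1$,

$$c\Big(\epsilon+\sqrt{\epsilon K^{-1/d}}\Big)\ \le\ \sup_{\mathcal I}\mathcal R_K(\mathcal I)\ \le\ C\Big(\epsilon+\sqrt{\epsilon K^{-1/d}}\,\log^{3/2}\frac{4K}{\epsilon}\Big).$$

The supremum is over instances on $\mathcal S$, and $c,C$ depend only on $d,A,H,L_r,L_P$.

**Remark 6.** Up to logarithmic factors, $\epsilon^{-d}$ episodes are necessary and sufficient to reach the linear rate.

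**Correction Method** The imitator behind Theorem 4 adds noise to its observations and follows a smoothed copy of the expert. It runs in blocks of halving length. After each block, it compares its multiscale observation-action counts with those expected without an attack. It then tilts its policy in the next block to cancel the difference. The counts pass through a *linear* filter, so their sampling noise cancels in expectation. The filter is chosen so that this noise almost never requests a tilt too large to implement.

## 4 Discussion

A Lipschitz constraint cannot avoid interpolation error, but under the cross-entropy loss this error does not govern the return. Global Lipschitz regularization is minimax optimal for cloning arbitrary experts. On a fixed state space, memory across episodes improves the square-root rate to a linear one.

Several questions remain open. We work with the laws of the demonstrations and do not determine the optimal number of samples. The upper bound of Theorem 4 uses the dynamics when $H>1$, loses a logarithmic factor, and does not cover $d=1$. The imitators with memory are not claimed to be computationally efficient, and we report no experiments. Finally, Definition 1 excludes most deterministic continuous systems, as does the corresponding assumption of Wu et al. (2025).

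## Appendix A Technical Proofs

### A.1 Preliminary

The following facts are standard. Part (a) appears in Bukharin et al. (2023), and part (b) is the performance difference lemma of Kakade and Langford (2002).

**Lemma 1.** (a) If $V:\mathcal S\to[0,H-1]$ is measurable, then $r_h+P_hV$ is $\Lambda$-Lipschitz in the state. In particular, this holds for $Q^\pi_h$ for every Markov policy $\pi$.

(b) Suppose that the states follow $\nu_1$ and $P$, while the actions are chosen in any way. Then for every Markov policy $\pi$,

$$\mathbb E\sum_hr_h(s_h,a_h)-J(\pi)=\sum_h\mathbb E\big[Q_h^\pi(s_h,a_h)-V^\pi_h(s_h)\big].$$

*Proof.* Expectations of $V$ under two laws differ by at most $H-1$ times their TV distance, which gives (a). For (b), substitute $\mathbb EQ_h^\pi(s_h,a_h)=\mathbb E[r_h(s_h,a_h)+V^\pi_{h+1}(s_{h+1})]$ and telescope. ∎

### A.2 Regret of Lipschitz BC (Theorem 1)

**The unattacked policy.** We use the optimality condition of (1), in the spirit of maximum-entropy duality (Dudík, Phillips, and Schapire 2007).

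Fix $h$ and a state $s_0$, and normalize logits by $\max_af(s_0,a)=0$. Every remaining action has positive probability under $\rho_h$, so the sublevel sets of $\mathcal L_h$ in $\mathcal F_L$ are bounded. By Arzelà–Ascoli, a minimizer $f$ exists.

Write $\pi_fg(s)=\sum_a\pi_f(a|s)g(s,a)$. The derivative of $\mathcal L_h$ at $f$ in direction $g$ is $\mathbb E_{\rho_h}[\pi_fg(s)-g(s,a)]$.

Let $q$ be $\Lambda$-Lipschitz in the state. Then $(L/\Lambda)q$ lies in the convex set $\mathcal F_L$, so the derivative in direction $(L/\Lambda)q-f$ is nonnegative. With $\mathrm{Ent}$ denoting Shannon entropy, this gives

$$\frac L\Lambda\,\mathbb E_{\rho_h}[q-\pi_fq]\le\mathbb E_{\rho_h}[f-\pi_ff]=\mathbb E_{\rho_h}\mathrm{Ent}(\pi_f(\cdot|s))-\mathcal L_h(f)\le\log A.\tag{2}$$

The equality holds because $f(s,a)-\log\pi_f(a|s)$ does not depend on $a$.

Let $\hat\pi$ be the learned policy. The excess loss $\mathcal L_h(\hat f_h)-\mathcal L_h(f)$ equals the derivative in direction $\hat f_h-f$ plus $\mathbb E_{\rho_h}\mathrm D_{KL}(\pi_f\|\hat\pi_h)$. That derivative is nonnegative, so Pinsker's inequality gives

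$$\mathbb E_{\rho_h}\mathrm D_{TV}(\pi_f,\hat\pi_h)\le\sqrt{\eta/2}.$$

Apply (2) with $q=Q^{\hat\pi}_h$, which takes values in $[0,H]$. By Lemma 1,

$$J(\pi_E)-J(\hat\pi)=\sum_h\mathbb E_{\rho_h}\big[Q_h^{\hat\pi}-\hat\pi_hQ^{\hat\pi}_h\big]\le\frac{H\Lambda\log A}L+H^2\sqrt{\eta/2}.\tag{3}$$

**The attack.** We compare whole trajectories, as do Kumar, Levine, and Feizi (2022) and Foster, Block, and Misra (2024). For $d_{\mathcal S}(\hat s,s)\le\epsilon$, let

$$u=\hat f_h(\hat s,\cdot)-\hat f_h(s,\cdot),\qquad \psi(t)=\log\sum_a\hat\pi_h(a|s)e^{tu(a)}.$$

Since $|u|\le L\epsilon$ and $\psi''$ is a variance of $u$,

$$\mathrm D_{KL}\big(\hat\pi_h(\cdot|\hat s)\,\|\,\hat\pi_h(\cdot|s)\big)=\int_0^1t\psi''(t)\,dt\le\frac{L^2\epsilon^2}2 .$$

By convexity and the chain rule, the attacked and unattacked laws of the first $h$ state-action pairs have relative entropy at most $hL^2\epsilon^2/2$. Their TV distance is therefore at most $\sqrt h\,L\epsilon/2$. Summing over $h$ and adding (3) proves the theorem. ∎

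For Remark 3, rounding the expert's action changes each summand of (3) by at most $\Lambda\delta$. In the discounted case, use the discounted occupancy measure in (1) and (3), together with $\sum_{h\ge1}\gamma^{h-1}\sqrt h\le(1-\gamma)^{-3/2}$.

### A.3 Optimality of Lipschitz BC (Theorem 2)

We first treat $K=1$. Set

$$m=\lceil H/2\rceil,\qquad\kappa=\tfrac12\log A,\qquad\delta=\min\big\{10^{-4},(\epsilon\Lambda\kappa\sqrt m)^{1/2}\big\},$$

$$\beta=\delta/\sqrt m,\qquad\alpha=\delta/1000,\qquad D=2\alpha/\Lambda .$$

It suffices to force a regret of $cH\delta$.

**The instance.** A state is either an absorbing state $\star$ or a pair $(v,x)$. Here $v$ is a word of at most $m$ actions, and $x=(x_a)_{a\in\mathcal A}$ is a vector of angles.

States with the same word are at distance $D\max_a|x_a-x'_a|$, where $|\cdot|$ is distance on the circle. All other pairs are at a common distance larger than $\pi D$, $\epsilon$, $1/L_r$ and $1/L_P$. Definition 1 then needs checking only within a word.

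The initial word is empty. Each action is appended to the word until its length is $m$. At every step, the angles are drawn afresh and independently from the density $p(x)\propto e^{\kappa\cos x}$. There are two cases.

- **Case (a):** $L_r\ge(H-1)L_P$. The state $\star$ is never reached.
- **Case (b):** $L_r<(H-1)L_P$. At each step $h\le m$, action $a$ instead jumps to $\star$ with probability $\frac{\alpha}{2m}(1+\sin x_a)$. This has Lipschitz constant $\alpha/(2mD)=\Lambda/(4m)\le L_P$.

The expert plays an action that maximizes $\sin x_a$. We claim that $z_E=\mathbb E\max_a\sin x_a$ is at least $1/60$.

Indeed, $p\ge e^{-2\kappa}/(2\pi)=1/(2\pi A)$, so each sine is at least $1/2$ with probability at least $1/(3A)$. One of the first $A-1$ sines therefore does so with probability at least $1-e^{-1/6}$. Independently, the last sine is nonpositive with probability $1/2$. By symmetry, $z_E$ is half the expected range of the sines. Hence $z_E\ge(1-e^{-1/6})/8\ge1/60$.

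**The attack.** For $|t|\le1/2$, the densities $p_t(x)=p(x)(1+t\sin x)$ satisfy

$$\partial_tp_t+\partial_x\Big(\frac{p_t}{\kappa(1+t\sin x)}\Big)=0 .$$

This is a continuity equation whose velocity is at most $2/\kappa$. Its flow maps $p$ to $p_{\pm\beta}$ and moves each angle by at most $2\beta/\kappa\le6\delta$.

Draw independent uniform signs $\sigma_{v,a}$. At each word $v$ of length less than $m$, the adversary applies to $x_a$ the flow from $p$ to $p_{\beta\sigma_{v,a}}$. The state moves by at most

$$2\beta D/\kappa\le\delta^2/(\Lambda\kappa\sqrt m)\le\epsilon.$$

Fix an imitator, and let $\mathbb E_0$ refer to the attacked process with jumps suppressed. Write $z_h=\sin\hat x_{h,a_h}$ for the observed sine of the chosen action, and let $\bar z=\frac1m\sum_{h\le m}\mathbb E_0z_h$. The imitator sees no rewards, so we may choose the reward according to $\bar z$.

**If $\bar z\le z_E/2$, the imitator misses the fine feature.** The true sines of its actions have average expectation at most $z_E/2+6\delta\le3z_E/4$.

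In case (a), pay $\frac\alpha2(1+\sin x_a)$ at steps $h\le m$, and zero otherwise. This reward has Lipschitz constant $\Lambda/4\le L_r$. The regret is at least $m\alpha z_E/8$.

In case (b), pay 1 at $\star$ at steps $h>m$, and zero otherwise. Couple the process with the jump-free one until the first jump. A union bound shows that the imitator reaches $\star$ with probability at most $\frac\alpha2(1+3z_E/4)$. The expert reaches it with probability at least $\frac\alpha2(1+z_E)-\alpha^2$. Here $H\ge2$, so $H-m\ge H/3$, and the regret is at least $\frac H3\alpha(z_E/8-\alpha)$.

In both cases, the regret averaged over the signs is at least $cH\delta$.

**If $\bar z>z_E/2$, the imitator is steered.** Let $Y=\sum_{h\le m}\sigma_{v_h,a_h}$ and $\theta=1/\sqrt m$. At steps $h\ge m$, pay $\frac12-\frac12\sin(\theta Y)$, or $\frac12$ at $\star$. Pay zero earlier.

This reward depends only on the word and the action, so it is admissible. The expert's trajectory is independent of the signs. Averaged over the signs, the expert therefore earns $1/2$ at each step $h\ge m$.

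In the jump-free process, the likelihood of the imitator's observations and actions depends on the signs only through

$$\prod_{h\le m}\prod_a(1+\beta\sigma_{v_h,a}\sin\hat x_{h,a}).$$

Given these observations and actions, the signs $\sigma_{v_h,a_h}$ are thus independent with means $\beta z_h$. With $t=\beta\tan\theta$, we obtain

$$\mathbb E_0\sin(\theta Y)=\cos^m\theta\cdot\mathbb E_0\,\mathrm{Im}\prod_{h\le m}(1+itz_h).$$

We have $\cos^m\theta\ge1/2$ and $\delta\le mt\le2\delta$. The imaginary part differs from $t\sum_hz_h$ by at most $\sinh(mt)-mt\le(mt)^3$. Therefore

$$\mathbb E_0\sin(\theta Y)\ge\tfrac\delta2(\bar z-4\delta^2)\ge\delta/480 .$$

A jump has probability at most $\alpha$ and changes each reward by at most $1/2$. Each step $h\ge m$ therefore contributes regret at least $\delta/960-\alpha/2\ge\delta/2000$. There are at least $H/2$ such steps, so the average regret is again at least $cH\delta$.

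**Several episodes.** Take $M$ distant copies of the instance, with independent signs, and start each episode in a uniformly random copy.

A $K$-episode imitator for this union yields a one-episode imitator for a single copy. It chooses $k\le K$ and a copy label uniformly, simulates the first $k-1$ episodes with signs of its own, and plays episode $k$ in the real environment under that label. The simulation has the correct law unless the label was used earlier, which has probability at most $K/M$.

For one of the two reward types, the $K$-episode regret averaged over the signs is thus at least $cH\delta-HK/M$. Take $M$ large and fix signs for which the regret is at least its average. ∎

### A.4 Linear Regret with Memory (Theorem 3)

We run the multiplicative-weights scheme of Syed and Schapire (2007) during deployment, on the attacked observations.

**A robust response to each reward.** Let $\mathcal P_h$ be the set of $L_P$-Lipschitz kernels that are consistent with the demonstrated law of $(s_h,a_h,s_{h+1})$. It contains $P_h$. By continuity, all its members agree on the support of $\rho_h$.

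For an admissible reward $q$, write $J_q$ for the return under $q$. Set $\underline V_{H+1}=0$ and

$$\underline Q_h(s,a)=q_h(s,a)+\inf_{P'\in\mathcal P_h}P'\underline V_{h+1}(s,a),\qquad\underline V_h(s)=\max_a\underline Q_h(s,a).$$

These functions are $\Lambda$-Lipschitz by Lemma 1(a). On the support of $\rho_h$ we have $\underline V_h\ge q_h+P_h\underline V_{h+1}$. Telescoping along the expert's trajectory gives $\mathbb E\underline V_1(s_1)\ge J_q(\pi_E)$.

Let $\pi^q$ play an action $a$ that maximizes $\underline Q_h(\hat s,a)$. At the true state,

$$q_h(s,a)+P_h\underline V_{h+1}(s,a)\ge\underline Q_h(s,a)\ge\underline V_h(s)-2\Lambda\epsilon .$$

Telescoping again shows that, under every attack, $\pi^q$ has $q$-return at least $J_q(\pi_E)-2H\Lambda\epsilon$.

**Combining the responses.** After episode $k$, the imitator can compute the linear functional

$$G_k(q)=J_q(\pi_E)-\sum_hq_h(\hat s_h,a_h)\in[-H,H].$$

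It runs exponential weights on the reward net with gains $G_k$. In episode $k$ it plays $\pi^{q_k}$, where $q_k$ is the current weighted average of the net. The standard bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives, for every $q$ in the net,

$$\sum_kG_k(q)\le\sum_kG_k(q_k)+H\sqrt{2K\log N(\delta)} .$$

By the first part, $\mathbb EG_k(q_k)\le2H\Lambda\epsilon+HL_r\epsilon$. Passing from the net to the true reward costs $2H\delta$ per episode. Passing from observed to true states costs another $HL_r\epsilon$. Since $L_r\le\Lambda$, the upper bound follows.

**The converse.** At each step, draw one of two states at distance $\epsilon$ uniformly. They have different correct actions, which the expert plays. The adversary always reports the same one of them, so the imitator is correct with conditional probability at most $1/2$.

If a correct action pays $\min\{1,L_r\epsilon\}$, the regret is at least $\frac H2\min\{1,L_r\epsilon\}$.

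Alternatively, let a correct action lead with probability $\alpha=\min\{1/H,L_P\epsilon\}$ to a distant absorbing state, which pays 1 and is the only state that pays. The regret is then at least

$$\sum_{h=1}^{H-1}\big[(1-\alpha/2)^h-(1-\alpha)^h\big]\ge\frac{\alpha H(H-1)}{4e}.$$

The larger of these two bounds is at least $c\min\{H,H\Lambda\epsilon\}$. ∎

### A.5 Lower Bound on the Transition (Theorem 4)

We pay rewards only at the first step, and afterwards move to a fixed state. Rewards defined on a subset of the cube extend to the cube with the same Lipschitz constant and range.

The two-state example in A.4 gives the bound $c\epsilon$. Let $n=\lceil(4K)^{1/d}\rceil$. It remains to force regret $c\sqrt{\epsilon/n}$ when $n\epsilon\le1$.

Divide the cube into $n^d$ equal cells. At the center of each cell, place a segment of length $1/(2n)$ parallel to the first axis. The initial state is uniform on these segments. Set

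$$N=\lceil(n\epsilon)^{-1/2}\rceil,\qquad b=\frac1{4\pi nN},\qquad\beta=\frac1{8N},\qquad g(x)=\sin(x/b),$$

where $x$ is the position along a segment. Each segment contains $N$ full periods of $g$. The actions are $\pm1$, and any further actions are copies of $+1$. The expert plays $\operatorname{sign}g(x)$.

Give each segment $j$ an independent uniform sign $\sigma_j$. On that segment, let

$$r(x,a)=\frac12+\frac{c_0}n\,a\,(\beta g(x)-\sigma_j),\qquad c_0=\min\{1/4,L_r/8\}.$$

The Lipschitz constant is $\pi c_0/2$ within a segment and at most $8c_0$ between segments, so $r$ is admissible. The expert earns $\frac12+\frac{c_0}n\cdot\frac{2\beta}\pi$.

The adversary reports the point $\hat x$ on the same segment that solves

$$\hat x+\sigma_j\beta b\,(1-\cos(\hat x/b))=x.$$

Then $|\hat x-x|\le2\beta b\le\epsilon$ and $|g(\hat x)-g(x)|\le2\beta$. Relative to the uniform law, $\hat x$ has density $1+\sigma_j\beta g(\hat x)$.

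Let $m_j$ be the posterior mean of $\sigma_j$ at the start of an episode. The identity

$$(\beta g-\sigma)(1+\sigma\beta g)=-\sigma(1-\beta^2g^2)$$

shows that, given the past and the current segment $j$, every action rule satisfies

$$\mathbb E[a(\beta g(\hat x)-\sigma_j)]\le|m_j|.$$

Now $\mathbb E|m_j|$ equals the TV distance between the laws of the past under $\sigma_j=1$ and under $\sigma_j=-1$. Each earlier episode contributes at most $\beta/n^d$ to this distance, so $\mathbb E|m_j|\le\beta/4$.

The imitator therefore earns at most

$$\frac12+\frac{c_0}n\Big(\frac\beta4+2\beta^2\Big)\le\frac12+\frac{c_0}n\cdot\frac\beta2 .$$

Since $2/\pi>1/2$, some choice of signs gives regret at least $c\beta/n\ge c\sqrt{\epsilon/n}$. ∎

### A.6 Upper Bound on the Transition (Theorem 4)

We first construct the linear filter. The choice of weights is a change of density in the style of Lewis (1978). Below, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

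**Lemma 2.** Let $X$ be a bounded random vector in $\mathbb R^n$, and put $Tv=\mathbb E[vX]$ for scalar random variables $v$. Let $\Sigma\succeq0$ and $\lambda>0$. There is a random vector $b$, taking finitely many values, with the following properties.

1. Every value of $b$ satisfies $b^\top\Sigma b\le\operatorname{tr}\Sigma/\lambda^2$.
2. The linear map $\Gamma x=\langle b,x\rangle$ satisfies, for every bounded $v$,
$$\|T(v-\Gamma Tv)\|\le2\lambda\|v\|_\infty,\qquad\|v-\Gamma Tv\|_2\le4\|v\|_\infty .$$

*Proof.* Partition the probability space into finitely many events $E_i$ of probability $q_i>0$, on each of which $X$ varies by at most $\lambda$. Let $g_i=\mathbb E[X1_{E_i}]$. For weights $\omega_i\ge q_i/2$ that sum to 1, put

$$M=\sum_i\frac{g_ig_i^\top}{\omega_i},\qquad b_i=\frac{(M+\lambda^2I)^{-1}g_i}{\omega_i}.$$

Choose the weights to maximize $\operatorname{tr}[\Sigma(M+\lambda^2I)^{-1}]$, and let $b=b_i$ on $E_i$.

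The partial derivative of this objective in $\omega_i$ is $b_i^\top\Sigma b_i$. At the maximum, every index with $\omega_i>q_i/2$ has the largest partial derivative. These indices carry total weight at least $1/2$. Hence

$$\max_ib_i^\top\Sigma b_i\le2\sum_i\omega_ib_i^\top\Sigma b_i=2\operatorname{tr}[\Sigma M(M+\lambda^2I)^{-2}]\le\frac{\operatorname{tr}\Sigma}{2\lambda^2},$$

which proves the first property.

Let $\|v\|_\infty\le1$ and $v_i=\mathbb E[v|E_i]$. Then $Tv=\sum_iv_ig_i+e$ with $\|e\|\le\lambda$. By Cauchy–Schwarz, $\langle\xi,\sum_iv_ig_i\rangle^2\le\xi^\top M\xi$ for every $\xi$. Thus $Tv=M^{1/2}x+e$ for some $x$ with $\|x\|\le1$.

Since $T\Gamma=M(M+\lambda^2I)^{-1}$,

$$\|T(v-\Gamma Tv)\|=\|\lambda^2(M+\lambda^2I)^{-1}(M^{1/2}x+e)\|\le\tfrac32\lambda .$$

Finally, $q_i\le2\omega_i$ gives

$$\|\Gamma Tv\|_2\le\sqrt2\,\|M^{1/2}(M+\lambda^2I)^{-1}Tv\|\le\tfrac32\sqrt2<3 ,$$

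and the triangle inequality completes the proof. ∎

In the rest of this section, constants may depend on $d,A,H,L_r,L_P$. For a large constant $C_1$, set

$$w=K^{-1/d},\qquad\ell=\log(4K/\epsilon),\qquad\tau=C_1\big(\epsilon+\sqrt{\epsilon w\ell^3}\big).$$

We must achieve regret $O(\tau)$.

**Step 1: a smoothed expert.** The imitator adds independent Laplace noise of scale $\tau$ to each coordinate of its observation. It clips the result to the cube and calls it $y$. Write $G(\cdot|s)$ for the law of $y$ when the observation is $s$. Then $\mathbb E\|y-s\|_\infty\le d\tau$, and the density of $G(\cdot|\hat s)$ relative to $G(\cdot|s)$ lies in $[e^{-d\epsilon/\tau},e^{d\epsilon/\tau}]$.

We define a base policy $\pi^0_h(a|y)$ by induction on $h$, using the resampling device of Block et al. (2023).

1. Draw $s$ from the law of $s_h$ under the unattacked base policy.
2. Given $s$, independently draw $a'\sim\pi_{E,h}(\cdot|s)$ and $y\sim G(\cdot|s)$.
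3. Given $y$, draw an independent copy $(z,a)$ of $(s,a')$.

Let $\pi^0_h(\cdot|y)$ be the conditional law of $a$ given $y$. By construction, $(s,a')$ and $(z,a)$ are exchangeable given $y$. Also, $a$ and $a'$ are independent given $s$.

By Lemma 1(b),

$$J(\pi^0)-J(\pi_E)=\sum_h\mathbb E\big[Q^{\pi_E}_h(s,a)-Q_h^{\pi_E}(s,a')\big].$$

Replacing $s$ by $y$ changes each term by $O(\tau)$ and makes it zero. Thus $J(\pi^0)=J(\pi_E)+O(\tau)$.

Let $\mathbb P_0$ be the law of an unattacked base episode $(s_h,y_h,a_h)_{h\le H}$, with expectation $\mathbb E_0$. For a bounded scalar or vector sum $F=\sum_hF_h(s_h,y_h,a_h)$, let $V_h^F$ be its value function under the base policy. Define

$$X_F=\sum_h\big[F_h(s_h,y_h,a_h)+P_hV^F_{h+1}(s_h,a_h)-V_h^F(s_h)\big].$$

This is linear in $F$. As in Lemma 1(b), every episode that follows the true dynamics satisfies

$$\mathbb EF-\mathbb E_0F=\mathbb EX_F.\tag{4}$$

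For the true reward, $X_r=\sum_h[Q_h(s_h,a_h)-V_h(s_h)]$, where $Q_h$ and $V_h$ are the value functions of the base policy.

**Step 2: implementing a tilt.** Call a function $u$ of the episode a *control* if $\|u\|_\infty\le1/(4H)$. For each control we construct a policy $\pi^u$, not depending on $r$, such that

$$J(\pi^u)=J(\pi^0)+\mathbb E_0[uX_r]+O(\tau).\tag{5}$$

Using the variables of Step 1, define

$$\alpha_h(s,a)=\mathbb E_0[u|s_h=s,a_h=a]-\mathbb E_0[u|s_h=s],$$

$$\tilde u_h(y,a)=\mathbb E[\alpha_h(s,a)-\alpha_h(z,a')\mid y,a].$$

Then $|\tilde u_h|\le1/H$, and exchangeability gives $\mathbb E[\tilde u_h|y]=0$.

The policy $\pi^u$ picks one step $h$ uniformly. At that step it uses the action probabilities $(1+H\tilde u_h(y,a))\pi^0_h(a|y)$, and elsewhere it uses $\pi^0$. Its episode has density $1+\sum_h\tilde u_h\in[0,2]$ relative to $\mathbb P_0$. Its return is $J(\pi^0)+\sum_h\mathbb E[\tilde u_h(y,a)Q_h(s,a)]$.

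Since $Q_h$ is Lipschitz,

$$\begin{aligned}\mathbb E[\tilde u_h(y,a)Q_h(s,a)]&=\mathbb E\big[(\alpha_h(s,a)-\alpha_h(z,a'))Q_h(y,a)\big]+O(\tau)\\&=\mathbb E\big[\alpha_h(s,a)(Q_h(y,a)-Q_h(y,a'))\big]+O(\tau)\\&=\mathbb E[\alpha_h(s,a)Q_h(s,a)]+O(\tau).\end{aligned}$$

The second line exchanges $(s,a')$ and $(z,a)$. The third replaces $y$ by $s$ and uses $\mathbb E[\alpha_h(s,a)|s,a']=0$. Finally, $\sum_h\mathbb E[\alpha_hQ_h]=\mathbb E_0[uX_r]$, which proves (5).

Suppose that episode $k$ uses a control $u_k$ determined by the past. Condition on that past. Let $v_k$ be the density of the attacked episode minus that of the unattacked one, both relative to $\mathbb P_0$. The attack acts only through the $H$ draws from $G$, so

$$\|v_k\|_\infty\le p:=2(e^{Hd\epsilon/\tau}-1).$$

For large $C_1$ we have $p\le C\epsilon/\tau$ and $3p\le1/(8H)$. Combining (4), (5) and Step 1 gives

$$\mathrm{Reg}_K\le|\mathbb E_0[\bar gX_r]|+C\tau,\qquad\bar g=\frac1K\sum_k\mathbb E[u_k+v_k].\tag{6}$$

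The last expectation averages over the past, so $\bar g$ is a fixed function of an episode, with $\|\bar g\|_\infty\le1$.

**Step 3: observable features.** We use the dyadic decomposition that underlies empirical Wasserstein bounds (Dudley 1969). Let $j_0$ be the largest integer with $2^{j_0d}\le K$.

Give the vector $\phi(y)$ one coordinate for each dyadic cube of side $2^{-j}$, for $0\le j\le j_0$. That coordinate is $2^{j(d/2-1)}$ if the cube contains $y$, and zero otherwise. Since $d\ge2$, we have $\|\phi(y)\|\le CB$, where $B=w\sqrt{\ell K}$.

Write the value of $r_h(\cdot,a)$ at the center of a finest cube as a telescoping sum over the centers of its ancestors. The term at level $j$ is $O(2^{-j})$, so its coefficient against $\phi$ is $O(2^{-jd/2})$. Each level has $2^{jd}$ cubes. Thus $r_h(y,a)$ is within $Cw$ of a linear function of $\phi(y)$ with norm at most $C\sqrt\ell$.

Let $\Phi=\sum_he_h\otimes e_{a_h}\otimes\phi(y_h)$, where $e_h$ and $e_a$ are standard basis vectors. The imitator observes $\Phi$ in each episode. Define

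$$Tg=\mathbb E_0[gX_\Phi],\qquad\|g\|_*^2=\|Tg\|^2+w^2\|g\|_2^2 .$$

This is a Hilbert norm on $L^2(\mathbb P_0)$, and $w\|g\|_2\le\|g\|_*\le CB\|g\|_2$.

Split $r_h(s,a)$ into the linear function above, a remainder bounded by $Cw$, and $r_h(s,a)-r_h(y,a)$. Linearity of $F\mapsto X_F$ gives

$$|\mathbb E_0[\bar gX_r]|\le C\sqrt\ell\,\|\bar g\|_*+C\tau.\tag{7}$$

Let $\Phi_k$ be the feature vector of episode $k$, and let $m(u)$ be the unattacked mean of $\Phi$ under $\pi^u$. The imitator can compute $m(u)$ from the instance. By (4),

$$\Phi_k-m(u_k)=Tv_k+Z_k,\tag{8}$$

where $Z_k=\Phi_k-\mathbb E[\Phi_k|\text{past}]$ is a martingale difference.

**Step 4: feedback.** Split the episodes into consecutive blocks, each containing half of the remaining episodes, rounded up. There are at most $C\ell$ blocks. Their sizes satisfy $K_j\le3K_{j+1}$, and the last block has size 1.

The summands of $\Phi$ take values in a set $\Psi$ of at most $HAK$ vectors. Put

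$$\Sigma=\mathbb E_0[\Phi\Phi^\top]+\frac1K\sum_{\psi\in\Psi}\psi\psi^\top,$$

so that $\operatorname{tr}\Sigma\le CB^2$. For each block $j$ except the last, let $\Gamma_j$ be the filter of Lemma 2 for $X_\Phi$, $\Sigma$ and

$$\lambda_j=C_2\ell^{3/2}wK/K_{j+1},$$

where $C_2$ is a large constant. Since $\lambda_j\ge w$, the lemma gives $\|v-\Gamma_jTv\|_*\le6\lambda_j\|v\|_\infty$.

The first block uses the control $0$. Block $j+1$ uses the control $u^{(j+1)}$ that is nearest in $\|\cdot\|_*$ to

$$\hat u^{(j+1)}=-\frac1{K_{j+1}}\,\Gamma_j\sum_{k\in\text{block }j}\big(\Phi_k-m(u_k)\big).$$

A nearest control exists because the controls form a closed convex set.

Let $S_j=\sum_kv_k$ and $\zeta_j=K_{j+1}^{-1}\Gamma_j\sum_kZ_k$, with both sums over block $j$. Then $\mathbb E\zeta_j=0$, and (8) gives

$$\hat u^{(j+1)}=-\Gamma_jTS_j/K_{j+1}-\zeta_j .$$

Moreover, $\|S_j\|_\infty\le3pK_{j+1}$, so

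$$\|S_j-\Gamma_jTS_j\|_*\le18C_2\,p\,\ell^{3/2}wK.\tag{9}$$

We next show that $\zeta_j$ is almost bounded by $1/(8H)$. Fix a value $b$ of the filter vector. By Lemma 2,

$$\frac{b^\top\Sigma b}{K_{j+1}^2}\le\frac{C}{(C_2\ell)^2K},$$

where $C$ does not depend on $C_2$. The corresponding value of $\zeta_j$ is the sum of the martingale differences $\langle b,Z_k\rangle/K_{j+1}$.

- Attacked episodes have density at most 3 relative to $\mathbb P_0$. By the first term of $\Sigma$, the conditional variances sum to at most $C/(C_2\ell)^2$.
- By the second term of $\Sigma$, $\langle b,\psi\rangle^2\le K\,b^\top\Sigma b$ for every $\psi\in\Psi$. Each difference is therefore at most $C/(C_2\ell)$ in absolute value.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\pm t\zeta_j}\le e$ pointwise, with $t=cC_2\ell$. Let $\zeta_j'$ be $\zeta_j$ clipped to $[-\frac1{8H},\frac1{8H}]$. Integrating the tail and using $B\le\sqrt{\ell K}$ gives, for large $C_2$,

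$$\mathbb E\|\zeta_j-\zeta_j'\|_*\le CB\,e^{-t/(16H)}\le\epsilon/\ell.\tag{10}$$

The function $-S_j/K_{j+1}-\zeta'_j$ is a control, because $3p\le1/(8H)$. By the choice of $u^{(j+1)}$,

$$K_{j+1}\|u^{(j+1)}-\hat u^{(j+1)}\|_*\le\|S_j-\Gamma_jTS_j\|_*+K_{j+1}\|\zeta_j-\zeta_j'\|_* .$$

Now take expectations in the identity

$$K_{j+1}u^{(j+1)}+S_j=(S_j-\Gamma_jTS_j)-K_{j+1}\zeta_j+K_{j+1}\big(u^{(j+1)}-\hat u^{(j+1)}\big).$$

The middle term vanishes. By (9) and (10), with $C_2$ now fixed,

$$\big\|\mathbb E[K_{j+1}u^{(j+1)}+S_j]\big\|_*\le Cp\,\ell^{3/2}wK+K_{j+1}\epsilon/\ell .$$

These terms account for all of $K\bar g$ except the attack on the last episode. That attack has norm at most $CBp\le Cp\,\ell^{3/2}wK$. Summing over the blocks gives

$$\|\bar g\|_*\le Cp\,\ell^{5/2}w+\epsilon/\ell.$$

Finally, (6), (7) and $p\le C\epsilon/\tau$ yield

$$\mathrm{Reg}_K\le C\Big(\tau+\frac{\epsilon w\ell^3}{\tau}+\epsilon\Big)\le C\Big(\epsilon+\sqrt{\epsilon K^{-1/d}}\,\log^{3/2}\frac{4K}\epsilon\Big).\qquad∎$$
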